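\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Limits of Reformulation for Randomized Sampling\\ under Assignment Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent samples rarely satisfy equality constraints, and Wei and Liang proposed reformulating these constraints before sampling. We bound what this can achieve for assignment constraints, over all binary reformulations that recover the original variables by an affine map.
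For $m$ customers and $N$ facilities, with $N$ large and $(mN)^2\le k\le N^m$, the best worst-case probability that a Bernoulli sample satisfies the assignment equations with at most $k$ variables is $\exp(-\Theta(m\log N/\log k))$. The upper bound holds for every representation of the fractional point in the integer hull of the reformulation. In the same sense, every polynomial-size reformulation of the $n\times n$ assignment problem has a fractional point with feasibility probability $e^{-\Omega(n)}$.
When the accepted samples have entropy within $O(n)$ of the maximum, we find the exact exponent. For $d$-dimensional axial assignment with $d$ fixed, the best acceptance probability at size $n^{o(n)}$ is $e^{-(d-1+o(1))n}$, even if categorical variables and the repair of $o(n)$ rows are allowed. With uniform accepted samples, the probability remains exponentially small as long as the size is at most a fixed power, below one, of the number of solutions.
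These results limit the sampling step; they are not running-time bounds for a complete heuristic.
\end{abstract}

\section{Introduction}

Independent rounding suits parallel hardware, because a fractional point can be turned into a large batch of binary candidates without communication between coordinates. The GFORS method of Wei and Liang \cite{WL} applies it to the iterates of a first-order method. Equality constraints are its main obstacle: the feasibility bound in \cite[Section 2.3]{WL} is vacuous in their presence. The general remedy in \cite[Section 2.4.1]{WL} is to eliminate a totally unimodular (TU) system by an affine substitution and to sample the remaining variables.

This substitution is one choice among many. A modeler may change the basis, use another encoding, or add auxiliary variables. We ask whether any such choice makes feasible samples common. We study the two equality systems in the main experiments of \cite{WL}:
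\begin{align*}
\cF_{m,N}&:=\Big\{x\in\{0,1\}^{m\times N}\ \Big|\ \sum_{l}x_{jl}=1\ \ \forall j\in[m]\Big\},\\
\cA_{n,d}&:=\Big\{x\in\{0,1\}^{[n]^d}\ \Big|\ \sum_{e:\,e_a=v}x_e=1\ \ \forall a\in[d],\ v\in[n]\Big\}.
\end{align*}
The first is the customer assignment in facility location. The second is axial assignment in dimension $d\ge2$, and $\cA_{n,2}$ is the set of permutation matrices. We consider two things that a sampler may be asked to do.
\begin{itemize}
\item \emph{Following a Fractional Point:} The samples represent a given point of the relaxation. We show that the feasibility probability is then limited by the logarithm of the number of variables.
\item \emph{Exploring the Feasible Set:} The accepted samples have nearly maximal entropy. We show that, for $\cA_{n,d}$, no reformulation of size $n^{o(n)}$ then improves the exponent of the sampler that chooses each row independently.
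\end{itemize}

\subsection{Related Literature}

\paragraph{Rounding and counting.}
Independent rounding originates with Raghavan and Thompson \cite{RT}. Capacity methods give lower bounds on the probability that independent entries have prescribed margins \cite{BLP}, and on the number of lattice points in TU polytopes \cite{LM}. These results concern a given formulation. We know of no earlier bound on the feasibility probability that holds for all reformulations of a given size.

\paragraph{Extended formulations and encodings.}
Extension complexity counts the inequalities needed to describe a polytope as a projection \cite{FMPTW,Rot}. It poses no obstacle for $\cF_{m,N}$ or $\cA_{n,2}$, whose natural relaxations are already integral. Lower bounds for quadratic penalty encodings count binary or auxiliary variables \cite{BCD,FGKN}. The last step in our first theorem is a counting argument in the spirit of Rothvo\ss{} \cite{Rot}, and our matching constructions are Dantzig--Wolfe reformulations \cite{DW}.

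\paragraph{Linear images of the cube.}
Aaronson and Nguyen \cite{AN} show that a square matrix which maps an inverse-polynomial fraction of the cube into the cube is, outside a few rows and columns, a low-rank matrix plus a matrix with at most one nonzero per row. This is the closest antecedent of Proposition~\ref{prop:structure}. We need a statement for biased bits and exponentially small probabilities, and we prove it directly. The use of disjoint bases for anti-concentration goes back to Hal\'asz-type inequalities; see \cite{FJZ}.

\paragraph{Sampling permutations.}
Viola \cite{Vio} and Alekseev et al.\ \cite{AGMRS} prove lower bounds for samplers in which each output probes few inputs. The latter obtain statistical distance $1-\exp(-n^{\Omega(1)})$ from uniform, using collisions among independent outputs of high entropy. Our model is incomparable with theirs. Each output may depend on every variable, but the dependence is additive. Our entropy argument uses conditionally independent copies, as in entropic sumset theory \cite{Tao}.

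\subsection{Contributions}
\begin{itemize}
\item \emph{A feasibility bound for every affine binary reformulation.} With $k$ variables, most points of an explicit random family have feasibility probability $\exp(-\Omega(m\log N/\log k))$ for $\cF_{m,N}$ and $\exp(-\Omega(n\log n/\log k))$ for $\cA_{n,d}$, once $N$ and $n$ are large. This holds however the point is represented in the integer hull (Theorem~\ref{thm:point}). For $\cF_{m,N}$ the exponent is optimal up to a constant factor when $(mN)^2\le k\le N^m$ (Corollary~\ref{cor:tradeoff}).
\item \emph{The exact exponent for exploration.} For fixed $d$, additive samplers of size $n^{o(n)}$ with entropy loss $O(n)$ and $o(n)$ repaired rows accept with probability at most $e^{-(d-1-o(1))n}$. A binary reformulation attains this bound (Theorem~\ref{thm:explore}(a) and Proposition~\ref{prop:block}).
\item \emph{A threshold close to full enumeration.} If the accepted samples are uniform, the acceptance probability is $e^{-\Omega(n)}$ up to size $|\cA_{n,d}|^{\alpha}$, for every fixed $\alpha<1$ (Theorem~\ref{thm:explore}(b)). Size $|\cA_{n,d}|$ suffices for a constant probability.
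\end{itemize}

Logarithms are natural. We write $H$, $I$ and $\KL$ for entropy, mutual information and relative entropy, and $\pi_q$ for the law of independent bits with mean $q$. Section~\ref{sec:model} defines the model and gives the constructions. Sections~\ref{sec:point} and~\ref{sec:explore} present the two bounds, and Section~\ref{sec:conc} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\section{Reformulation Framework}\label{sec:model}

Let $X\subseteq\cF_{m,N}$ be nonempty. This includes $\cA_{n,d}$, with $m=n$ and $N=n^{d-1}$, if the first index is taken as the row. We call a position of the array a \emph{cell}, and we identify $x\in X$ with the set of its $m$ nonzero cells.

A \emph{reformulation of size $k$} is a set $Z\subseteq\{0,1\}^k$ together with an affine map
\[
\phi(z)=s+\sum_{i\in[k]}z_iS_i,\qquad s,S_i\in\R^{m\times N},\qquad \phi(Z)=X.
\]
We call the arrays $S_i$ \emph{generators}. We place no restriction on their entries, or on the number and type of constraints that describe $Z$. Affine maps are the natural class here because they keep every quadratic objective quadratic. The definition covers the TU reformulation with any basis, as well as one-hot and domain-wall encodings. If a model has further variables, such as facility openings, we project them out.

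A \emph{lift} of $p\in\conv X$ is a point $q\in\conv Z$ with $\phi(q)=p$. Lifts belong to every convex relaxation of $Z$. The best feasibility guarantee available with $k$ variables is
\[
\rho(X,k):=\sup_{(Z,\phi)\text{ of size}\le k}\ \ \inf_{p\in\conv X}\ \ \sup_{q\text{ a lift of }p}\ \pi_q(Z).
\]
Thus the modeler may choose the most favorable lift after seeing $p$.

Our benchmark is the \emph{block reformulation} with parameter $\ell\in[m]$. Split the rows into $\lceil m/\ell\rceil$ blocks of at most $\ell$ rows. A \emph{pattern} is the restriction of a member of $X$ to one block, extended by zeros. Use one variable per pattern, with that pattern as its generator, and set $s=0$. Let $Z$ consist of the choices of one pattern per block whose sum lies in $X$. The size is at most $\lceil m/\ell\rceil N^\ell$.

\begin{proposition}\label{prop:block}
The block reformulation has the following properties.
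\begin{itemize}
\item[(a)] For $X=\cF_{m,N}$, every $q\in\conv Z$ satisfies $\pi_q(Z)\ge e^{-\lceil m/\ell\rceil}$.
\item[(b)] For $X=\cA_{n,d}$ and $q$ the barycenter of $Z$, accepted samples decode to the uniform law on $X$, and $\pi_q(Z)\ge e^{-(d-1)n-\lceil n/\ell\rceil}$. If $\ell=n$, then $\pi_q(Z)\ge1/e$.
\end{itemize}
\end{proposition}

\section{Feasibility Analysis at a Fractional Point}\label{sec:point}

Fix $q\in[0,1]^k$. Give index $i$ the weight $\theta_i:=2\min\{q_i,1-q_i\}$, and let $\theta(U):=\sum_{i\in U}\theta_i$. Call $U\subseteq[k]$ \emph{thin} if deleting at most one index leaves weight at most $1/12$. We first describe the maps that often produce a feasible point.

\begin{proposition}\label{prop:structure}
Suppose $\pi_q(\phi^{-1}(X))=e^{-t}>0$. There are sets $E,I_1,I_2\subseteq[k]$ and arrays $R^a_i\in\R^{m\times N}$, for $a\in\{1,2\}$ and $i\in[k]$, such that:
\begin{itemize}
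\item[(a)] $\theta(E)\le10^4t$ and $|I_1|=|I_2|\le5000t$;
\item[(b)] $S_i-R^a_i$ lies in the span of the generators indexed by $I_a$;
\item[(c)] for every row $j$, at least one of the two sets
$U^a_j:=\{i\notin E\mid \text{row $j$ of $R_i^a$ is nonzero}\}$ is thin.
\end{itemize}
\end{proposition}

Apart from a correction of rank and weight $O(t)$, each row is therefore controlled essentially by one bit. One bit cannot spread a row over three cells, so the correction has to do much of the work. A fixed list of $k$ generators offers too few corrections to serve most points $p$.

To make this precise, call a random point $p\in\conv X$ \emph{$\kappa$-spread} if its entries are at most $1/3$ and $\Pr(A\subseteq\supp p)\le\kappa^{-|A|}$ for every set $A$ of cells in distinct rows. The second condition is a version of the spread condition in \cite{FKNP}.

\begin{theorem}\label{thm:point}
Let $p$ be $\kappa$-spread with $\kappa\ge(48e)^3$, and fix a reformulation of $X$ of size $k$. With probability at least $1-\kappa^{-m/144}$, every lift $q$ of $p$ satisfies
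\begin{equation}\label{eq:point}
\pi_q(Z)\le\pi_q(\phi^{-1}(X))\le\exp\Big(-10^{-8}\,\frac{m\log\kappa}{\log 3k}\Big).
\end{equation}
On the same event, the bound on $\pi_q(Z)$ also holds for every $q\in[0,1]^k$ with $\E_{\pi_q}[\phi(z)\mid z\in Z]=p$.
\end{theorem}

Suitable points are easy to generate. Take a uniform member of $X$, and average its three cyclic shifts by $0$, $1$ and $2$ in the second index.

\begin{corollary}\label{cor:tradeoff}
The following hold with absolute implied constants.
\begin{itemize}
\item[(a)] If $N\ge10^8$ and $(mN)^2\le k\le N^m$, then
$\rho(\cF_{m,N},k)=\exp\big(-\Theta(m\log N/\log k)\big)$.
\item[(b)] If $n\ge10^8$ and $k\ge n^d$, then
$\rho(\cA_{n,d},k)\le\exp\big(-\Omega(n\log n/\log k)\big)$.
\end{itemize}
\end{corollary}

In particular, every polynomial-size reformulation of the assignment problem has a point where $e^{\Omega(n)}$ samples are needed to find a feasible one with constant probability. Eliminating all the equalities, as the TU reformulation does for $\cA_{n,2}$, cannot prevent this. Such points also arise as optima: when the relaxation is $\conv Z$, the minimizers of the convex objective $\|\phi(z)-p\|_2^2$ are exactly the lifts of $p$. The constants have not been optimized, and the result is asymptotic.

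\begin{remark}[Half-Integral Points]
The bound $1/3$ on the entries cannot be replaced by $1/2$. Write row $j$ of $x\in\cF_{m,N}$ as
$\sum_a u_{ja}\mathbf e_a+\sum_{a\ne b}v_{jab}(\mathbf e_b-\mathbf e_a)$,
with binary variables satisfying $\sum_au_{ja}=1$ and $\sum_bv_{jab}\le u_{ja}$. This reformulation has size $mN^2$. The row $(\mathbf e_a+\mathbf e_b)/2$ lifts to $u_{ja}=1$, $v_{jab}=1/2$, and every sample from this lift is feasible.
\end{remark}

\section{Feasibility Analysis under Exploration}\label{sec:explore}

Categorical variables sample $\cF_{m,N}$ without any rejection. We now show that they do not remove the difficulty for $\cA_{n,d}$. Fix $d\ge2$ and let $\Lambda:=\log|\cA_{n,d}|=(d-1)\log n!$.

An \emph{additive sampler of size $k$} has the following parts:
\begin{itemize}
\item independent variables $z_i$, with joint law $\pi$, on finite alphabets whose sizes $k_i$ sum to $k$;
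\item an array $Y_i(z_i)\in\R^{[n]^d}$ for each value of each variable;
\item an acceptance set $Z$ of positive probability, and an output $x(z)\in\cA_{n,d}$ for each $z\in Z$.
\end{itemize}
A row is \emph{repaired} at $z$ if $x(z)$ and $\sum_iY_i(z_i)$ differ in that row. The repair rule is arbitrary. Define
\[
t:=-\log\pi(Z),\qquad \nu:=\pi(\cdot\mid Z),\qquad \Delta:=\Lambda-H(x),
\]
where $z\sim\nu$ and $x=x(z)$. Thus $\Delta$ is the entropy loss of the accepted output.

Bernoulli sampling in a reformulation of size $k$ is an additive sampler of size $2k$ with no repair. If $\phi$ is injective on $Z$, then $\Delta=0$ at $q=\frac12\mathbf 1$, the default initial point in \cite{WL}.

The three propositions below concern a sequence of samplers with $n\to\infty$ such that
\begin{equation}\label{eq:standing}
t=O(n),\qquad\Delta=O(n),\qquad\text{and $o(n)$ rows are repaired, uniformly in $z\in Z$.}
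\end{equation}
Fix $r\ge2$ and partition the variables into groups $G_1,\dots,G_r$, which may be empty. All error terms are uniform over partitions. Let $x_j$ be the cell of $x$ in row $j$, and let $a_{bj}$ be the conditional probability of its realized value given $z_{G_b}$.

\begin{proposition}\label{prop:own}
Under \eqref{eq:standing}, there is a positive sequence $\eta_n\to0$ such that every partition satisfies
\[
\E\sum_{j\in[n]}\prod_{b\in[r]}(1-a_{bj})\le\eta_nn.
\]
\end{proposition}

Although the arrays $Y_i$ may be dense and may cancel, almost every cell of the output can thus be read from a single group. Set $\varepsilon:=\eta_n^{1/(r+1)}$, and define the cells \emph{known} to group $b$ by
\[
K_b:=\{e\in[n]^d\mid\nu(e\in x\mid z_{G_b})\ge1-\varepsilon\}.
\]
\emph{Label} each cell of $x$ by the least $b$ such that it lies in $K_b$, or by $1$ if there is none. Let $u_b$ be the fraction of cells of $x$ with label $b$, and let $Q:=\E\sum_bu_b^2$.

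The groups must agree on how to divide the $dn$ equations among themselves. The next result measures the cost of this agreement.

\begin{proposition}\label{prop:cost}
Under \eqref{eq:standing}, every partition and every constant $M\ge2$ satisfy
\[
(d-1)n\log(1/Q)\le\Delta+\frac{dnr}{M}+t\log M+o(n).
\]
\end{proposition}

The size of the sampler enters only through the following statement, which finds a partition in which no group knows too much.

\begin{proposition}\label{prop:balance}
Under \eqref{eq:standing}, if $\log k\le(\alpha+o(1))\Lambda$ for a constant $\alpha\ge0$, then some partition has
$Q\le(\sqrt\alpha+r^{-1/2})^2+o(1)$.
\end{proposition}

\begin{theorem}\label{thm:explore}
Fix $d\ge2$ and $\alpha,\gamma\ge0$. Consider additive samplers for $\cA_{n,d}$ that repair $o(n)$ rows and satisfy
\[
k\le|\cA_{n,d}|^{\alpha+o(1)},\qquad\Delta\le(\gamma+o(1))(d-1)n.
\]
\begin{itemize}
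\item[(a)] If $\alpha=0$, then $\pi(Z)\le\exp\big(-(1-o(1))(d-1)n\big)$.
\item[(b)] If $\alpha<e^{-\gamma}$, then $\pi(Z)\le\exp\big(-(c-o(1))(d-1)n\big)$, where $c>0$ depends only on $\alpha$ and $\gamma$.
\end{itemize}
\end{theorem}

Part (a) is attained by Proposition~\ref{prop:block}(b) whenever $\ell\to\infty$ and $\ell=o(n)$. It is also attained by choosing one uniform cell in each row, which succeeds with probability $(n!/n^n)^{d-1}$. For the three-dimensional problem in \cite{WL}, the optimal rate in this class is therefore $e^{-(2+o(1))n}$. Any customized sampler of additive form with size $n^{o(n)}$, entropy loss $O(n)$ and constant acceptance probability must repair a linear number of rows.

The condition in (b) is sharp whenever $\alpha=1/R$ for a positive integer $R$. Split the array into $R$ equal diagonal blocks, and choose a uniform assignment in each block with one variable. By Stirling's formula this sampler has $\alpha=1/R$ and $\gamma=\log R$, and it never rejects.

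\section{Conclusion}\label{sec:conc}

An affine reformulation of polynomial size cannot make Bernoulli sampling reliably feasible for assignment constraints. For $\cF_{m,N}$, block reformulations give the optimal tradeoff between size and feasibility, up to a constant in the exponent and in the range of Corollary~\ref{cor:tradeoff}. For nearly uniform sampling of $\cA_{n,d}$ at size $n^{o(n)}$, they give the optimal exponent itself.

Several questions remain. First, we do not prove a construction that matches Corollary~\ref{cor:tradeoff}(b) at all sizes. Second, the best constant in Theorem~\ref{thm:explore}(b) is unknown. Third, nonlinear decoding and repair of a linear number of rows lie outside our bounds, and this includes the completion and local search of \cite[Section 2.4.2]{WL}. Finally, a first-order method may avoid the hard points by moving toward a vertex, so a running-time bound for GFORS would also need an analysis of its trajectory.

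\appendix
\section{Mathematical Proofs}\label{sec:proofs}

We use the following count several times. The number of members of $\cA_{n,d}$ that contain $u$ given cells is at most
\begin{equation}\label{eq:count}
((n-u)!)^{d-1}\le e^{\Lambda(1-u/n)}.
\end{equation}
The inequality holds because the geometric mean of $1,\dots,n-u$ is at most that of $1,\dots,n$.

\subsection{The Block Reformulation}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
For $q\in\conv Z$, the coordinates in each block sum to one. By the weighted AM--GM inequality, exactly one variable of a given block equals one with probability
\[
\sum_iq_i\prod_{l\ne i}(1-q_l)\ \ge\ \prod_l(1-q_l)^{1-q_l}\ \ge\ \prod_le^{-q_l}=\frac1e .
\]
The blocks are independent. In $\cF_{m,N}$ every choice of one pattern per block is feasible, which proves (a).

For (b), permutations of the last $d-1$ index sets act transitively on $X$, and hence on the patterns of each block. So the barycenter is constant on each block. Given that each block selects exactly one pattern, the selected patterns are independent and uniform. There are at most $N^n$ choices, and each member of $X$ arises from exactly one. The accepted law is therefore uniform, and the conditional acceptance probability is at least $(n!/n^n)^{d-1}\ge e^{-(d-1)n}$. It equals one if $\ell=n$.
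\end{proof}

\subsection{Sampling at a Fractional Point}

\begin{lemma}\label{lem:bases}
Let $M_1,M_2\in\R^{u\times u}$ be invertible, and let $\xi_1,\xi_2$ be independent and uniform on $\{0,1\}^u$. For every $c\in\R^u$,
\[
\Pr\big(M_1\xi_1+M_2\xi_2\in c+\{0,1\}^u\big)\le(\sqrt3/2)^u.
\]
\end{lemma}

\begin{proof}
Let $f$ be the mass function of $M_1\xi_1+M_2\xi_2$. Let $f_a$ be that of $M_a(\xi_a-\xi_a')$, where $\xi_a'$ is an independent copy of $\xi_a$. Each $f_a$ is symmetric, and invertibility gives $\|f_a\|_2^2=(3/8)^u$. Hence $\|f\|_2^2=\langle f_1,f_2\rangle\le(3/8)^u$. By Cauchy--Schwarz, a set of $2^u$ points has mass at most $2^{u/2}\|f\|_2\le(3/4)^{u/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
Generate $z\sim\pi_q$ in two stages. First declare each index $i$ \emph{free}, independently with probability $\theta_i$. Then choose $z_i$ uniformly if $i$ is free, and round $q_i$ to a nearest integer otherwise.

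We expose the free indices in rounds, maintaining:
\begin{itemize}
\item the set $E$ of exposed indices;
\item disjoint sets $I_1,I_2\subseteq E$, each consisting of $u$ free indices;
\item a linear map $T:\R^{m\times N}\to\R^u$ such that $T(X)\subseteq\{0,1\}^u$ and both matrices $TS_{I_a}$ are invertible.
\end{itemize}
Here $S_I$ is the matrix whose columns are the generators indexed by $I$. Initially $E=\varnothing$ and $u=0$. In every state set
\[
R_i^a:=S_i-S_{I_a}(TS_{I_a})^{-1}TS_i,
\]
with $R_i^a=S_i$ when $u=0$. Then (b) holds. We stop as soon as (c) holds.

Otherwise, choose a row $j$ for which neither $U^1_j$ nor $U^2_j$ is thin. Choose an inclusion-minimal $A_1\subseteq U_j^1$ of weight at least $1/24$. For any $i_0\in A_1$,
\[
\theta(U_j^2\setminus A_1)\ge\theta(U_j^2\setminus\{i_0\})-\theta(A_1\setminus\{i_0\})>\tfrac1{12}-\tfrac1{24}.
\]
So we can choose an inclusion-minimal $A_2\subseteq U^2_j\setminus A_1$ of weight at least $1/24$. Each $A_a$ is a singleton or has weight below $1/12$, so $\theta(A_a)\le1$. All choices follow a fixed rule. Expose $A_1\cup A_2$ and add it to $E$.

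The round \emph{succeeds} if there are free indices $i_1\in A_1$ and $i_2\in A_2$. Given the past, this has probability at least $\beta:=(1-e^{-1/24})^2$.

Suppose the round succeeds. Row $j$ of $R^1_{i_1}$ and row $j$ of $R^2_{i_2}$ are both nonzero. If their supports meet, let $C$ consist of one common position. Otherwise let $C$ consist of one position from each support. The functional $y(x):=\sum_{l\in C}x_{jl}$ takes values in $\{0,1\}$ on $X$, and $y(R^a_{i_a})\ne0$ for both $a$. Append $y$ to $T$, and add $i_a$ to $I_a$. By the Schur complement formula, $\det(TS_{I_a})$ is multiplied by $y(R^a_{i_a})$. Both matrices therefore stay invertible.

Suppose that no execution stops after at most $5000t$ rounds. Run $L:=\lfloor5000t\rfloor+1$ rounds, so that $u$ is the number of successes. The free set determines the execution. Condition on it and on the bits outside $I_1\cup I_2$. The remaining bits are independent and uniform, and $\phi(z)\in X$ implies $T\phi(z)\in\{0,1\}^u$. Lemma~\ref{lem:bases} gives
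\[
e^{-t}\le\E(\sqrt3/2)^u\le\big(1-\beta(1-\sqrt3/2)\big)^L\le e^{-L/5000}<e^{-t},
\]
where we used $\beta(1-\sqrt3/2)>2\cdot10^{-4}$. This is a contradiction. Some execution therefore stops after at most $5000t$ rounds, and its final state satisfies (a)--(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
Set $u:=\lceil m/48\rceil$. Say that an array $w$ \emph{displays} a set $A$ of $u$ cells in distinct rows if, on those rows, the entries of $w$ lie in $\{0,\pm1\}$ and equal $+1$ exactly on $A$.

\emph{Step 1: a lift yields a displayed subset of $\supp p$.}
Let $q$ be a lift of $p$, and let $\mu$ be a law on $Z$ with mean $q$. Every point in the support of $\mu$ has positive mass under $\pi_q$. Hence $t:=-\log\pi_q(\phi^{-1}(X))$ is finite, and Proposition~\ref{prop:structure} applies. For each row $j$, choose $a(j)$ such that $U_j^{a(j)}$ is thin.

Draw $z,z'$ independently from $\mu$ and put $g:=z-z'$. Then
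\[
\Pr(g_i\ne0)=2q_i(1-q_i)\le\min\{\theta_i,1/2\}.
\]
Call row $j$ \emph{good} if $\phi(z)$ and $\phi(z')$ differ in row $j$ and $g$ vanishes on $U_j^{a(j)}$. The first event has probability $1-\sum_lp_{jl}^2\ge2/3$. The second fails with probability at most $1/2+1/12$. So each row is good with probability at least $1/12$. Since there are only $m$ rows, at least $m/24$ are good with probability at least $1/23$.

By Markov's inequality, $|E\cap\supp g|\le24\cdot10^4t$ with probability at least $23/24$. Fix an outcome of positive probability for which both bounds hold. At least $u$ good rows share the same value $a=a(j)$. Define
\[
w:=\phi(z)-\phi(z')-\sum_{i\notin E}g_iR_i^a
=\sum_{i\in E}g_iS_i+\sum_{i\notin E}g_i(S_i-R_i^a).
\]
The second expression places $w$ in the span of at most $245000t$ generators. By the first expression, $w$ agrees with $\phi(z)-\phi(z')$ on our $u$ good rows. It therefore displays the cells of $\phi(z)$ in those rows. These cells lie in $\supp p$, because $\E_\mu\phi(z)=p$.

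\emph{Step 2: few sets are displayed by few generators.}
Let $b:=\lfloor u\log\kappa/(3\log3k)\rfloor$. The span of at most $b$ generators is contained in one of at most $k^b$ subspaces of dimension at most $b$. There are $\binom mu\le(48e)^u\le\kappa^{u/3}$ choices of $u$ rows. After restriction to these rows, each subspace contains at most $3^b$ vectors with entries in $\{0,\pm1\}$, since some set of at most $b$ coordinates determines all others.

Thus at most $(3k)^b\kappa^{u/3}\le\kappa^{2u/3}$ sets are displayed by a combination of at most $b$ generators. This family does not depend on $p$. The probability that $\supp p$ contains one of its members is at most $\kappa^{-u/3}\le\kappa^{-m/144}$. Outside that event, Step 1 shows that every lift satisfies
\[
245000t\ge b+1>\frac{m\log\kappa}{144\log3k}.
\]
This proves \eqref{eq:point}.

\emph{Step 3: prescribed mean after acceptance.}
Suppose $\nu:=\pi_q(\cdot\mid Z)$ satisfies $\E_\nu\phi(z)=p$. Its mean $q'$ is a lift of $p$. Among product laws, $\pi_{q'}$ minimizes $\KL(\nu\|\cdot)$. Since $\nu$ is supported on $Z$,
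\[
-\log\pi_{q'}(Z)\le\KL(\nu\|\pi_{q'})\le\KL(\nu\|\pi_q)=-\log\pi_q(Z).
\]
Applying \eqref{eq:point} to $q'$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
Let $p$ be the average of the three shifts of a uniform $x\in X$. Each shift lies in $X$, and every row of $p$ has three entries equal to $1/3$.

Suppose $\supp p$ contains $u$ given cells in distinct rows. Then, for one of $3^u$ choices of shifts, $x$ contains $u$ specified cells in distinct rows. For $\cF_{m,N}$ each choice has probability $N^{-u}$. For $\cA_{n,d}$ it has probability at most $e^{-\Lambda u/n}\le(e/n)^u$, by \eqref{eq:count}. So $p$ is $(N/3)$-spread in the first case and $(n/9)$-spread in the second. Theorem~\ref{thm:point} gives both upper bounds on $\rho$.

For the lower bound in (a), take $\ell:=\lfloor\log k/(2\log N)\rfloor$, which lies in $[m]$. The block reformulation has size at most $mN^\ell\le k$, and $\lceil m/\ell\rceil\le8m\log N/\log k$. Now apply Proposition~\ref{prop:block}(a).
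\end{proof}

\subsection{Sampling under Exploration}

The \emph{total correlation} of $V_1,\dots,V_r$ is $\TC(V_1,\dots,V_r):=\sum_bH(V_b)-H(V_1,\dots,V_r)$. It equals the relative entropy from the joint law to the product of its marginals. It does not increase when variables are grouped, or when a function is applied to each one. Since $\pi$ is a product law, $z\sim\nu$ satisfies
\begin{equation}\label{eq:tc}
\sum_iH(z_i)-H(z)\le\KL(\nu\|\pi)=t.
\end{equation}
In particular, $\TC(z_{G_1},\dots,z_{G_r})\le t$. Also $I(z_G;z_{\bar G})\le t$ for every index set $G$ with complement $\bar G$.

\begin{proof}[Proof of Proposition~\ref{prop:own}]
Given $z$, draw $z^1,\dots,z^r$ independently, with $z^b\sim\nu(\cdot\mid z_{G_b})$. Let $D_b$ be the set of rows in which $x(z)$ and $x(z^b)$ differ and which are repaired at neither $z$ nor $z^b$. Let $W_b$ consist of $D_b$ and the restriction of $Y^b:=\sum_{i\in G_b}Y_i(z_i)$ to the rows in $D_b$.

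We claim that $H(W_b)=O(n)$. Write $U:=z_{G_b}$, $V:=z_{\bar G_b}$ and $V':=z^b_{\bar G_b}$. By definition, $W_b$ is a function of $(D_b,U)$. On each row $j\in D_b$,
\[
x(z)-x(z^b)=\sum_{i\notin G_b}\big(Y_i(z_i)-Y_i(z^b_i)\big).
\]
The right side is determined by $(V,V')$. The left side is a difference of two distinct unit vectors, so it determines row $j$ of $x(z)$. Subtracting $\sum_{i\notin G_b}Y_i(z_i)$ recovers row $j$ of $Y^b$. Hence $W_b$ is also a function of $(D_b,V,V')$, and
\[
H(W_b)\le H(D_b)+I(U;V,V'\mid D_b)\le2H(D_b)+I(U;V,V')\le2n\log2+2t.
\]
The last step uses $I(U;V,V')\le2I(U;V)$, which holds because $V$ and $V'$ are independent and identically distributed given $U$.

The tuple $(W_1,\dots,W_r)$ determines $D:=\bigcap_bD_b$. It also determines $x$ on the rows in $D$, where $x=\sum_bY^b$. By \eqref{eq:count},
\[
\Lambda-\Delta=H(x)\le\sum_bH(W_b)+\Lambda\big(1-\E|D|/n\big).
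\]
Therefore $\E|D|=O(n^2/\Lambda)=O(n/\log n)$.

Given $z$, the probability that $x(z^b)$ differs from $x(z)$ in row $j$ for every $b$ is $\prod_b(1-a_{bj})$. Every such row lies in $D$ or is repaired at one of $z,z^1,\dots,z^r$. There are $o(n)$ rows of the latter kind, which proves the result.
\end{proof}

For an index set $G$, let $\iota(G):=\Lambda+\log\nu(x\mid z_G)$, evaluated at the realized values. Put $w_b:=|K_b\cap x|/n$. Call a cell of $x$ \emph{exceptional} unless it lies in exactly one of the sets $K_b$.

\begin{lemma}\label{lem:known}
Under \eqref{eq:standing}, every partition satisfies the following.
\begin{itemize}
\item[(a)] $\E(\Lambda w_b-\iota(G_b))_+=O(n)$ for each $b$, and $\sum_b\E\,\iota(G_b)\le\Lambda+O(n)$.
\item[(b)] $\E|K_b\setminus x|=o(n)$ for each $b$, and the expected number of exceptional cells is $o(n)$. Consequently, $\E\sum_b|u_b-w_b|=o(1)$.
\end{itemize}
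\end{lemma}

\begin{proof}
For large $n$ we have $\varepsilon<1/2$. Then $K_b$ has at most one cell in each row, so $|K_b|\le n$.

(a) Group the assignments $x'$ according to $K_b\cap x'$. By \eqref{eq:count},
\[
\E\big[e^{\Lambda w_b-\iota(G_b)}\,\big|\,z_{G_b}\big]
\le e^{-\Lambda}\sum_{x'\in\cA_{n,d}}e^{\Lambda|K_b\cap x'|/n}\le2^{|K_b|}\le2^n.
\]
The first claim follows from $y_+\le\log(1+e^y)$ and Jensen's inequality. For the second, $\E\,\iota(G_b)=\Delta+I(x;z_{G_b})$, and
\[
\sum_bI(x;z_{G_b})=\sum_bH(z_{G_b})-\sum_bH(z_{G_b}\mid x)\le t+H(z)-H(z\mid x)\le t+\Lambda.
\]

(b) The definition of $K_b$ gives $\E|K_b\setminus x|\le\varepsilon n$. If $x_j$ lies in no $K_b$, then $\prod_b(1-a_{bj})>\varepsilon^r$. By Proposition~\ref{prop:own}, the expected number of such rows is at most $\eta_n\varepsilon^{-r}n=\varepsilon n$.

Let $N_j$ be the number of sets $K_b$ containing $x_j$. Part (a) gives $\E\sum_jN_j=n\,\E\sum_bw_b\le n+o(n)$. Hence
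\[
\E\sum_j|N_j-1|=\E\sum_j(N_j-1)+2\,\E|\{j\mid N_j=0\}|\le o(n).
\]
Finally, a nonexceptional cell contributes equally to $u_b$ and $w_b$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
A \emph{slice} is one of the $dn$ sets $\{e\mid e_a=v\}$. Each slice $\sigma$ contains one cell of $x$. Let $\lambda_\sigma$ be the label of that cell, and let $\lambda$ be the vector of these labels. We bound $H(\lambda)$ from both sides.

\emph{Lower bound.}
In each of the $d$ directions, exactly $nu_b$ slices have label $b$. The cells with label $b$ form an assignment on these slices. Given $\lambda$, there are thus at most $\prod_b((nu_b)!)^{d-1}$ possibilities for $x$. We use the standard estimates
\[
\frac{n!}{\prod_b(nu_b)!}\ge(n+1)^{-r}e^{nH(u)},\qquad H(u)\ge-\log\sum_bu_b^2,
\]
where $H(u)=-\sum_bu_b\log u_b$. Together with Jensen's inequality, they give
\begin{equation}\label{eq:lower}
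H(\lambda)\ge H(x)-H(x\mid\lambda)\ge(d-1)n\log(1/Q)-\Delta-o(n).
\end{equation}

\emph{Upper bound.}
Let $\chi_b\in\{0,1\}^{dn}$ indicate the slices with label $b$, and let $\xi_b\in\{0,1\}^{dn}$ indicate the slices that meet $K_b$. Since $\xi_b$ is a function of $z_{G_b}$, we have $\TC(\xi_1,\dots,\xi_r)\le t$.

The vectors $\chi_b$ and $\xi_b$ can differ only at slices that contain an exceptional cell or a cell of $K_b\setminus x$. By Lemma~\ref{lem:known}(b), their expected Hamming distance is $o(n)$. Subadditivity and concavity of entropy give $H(\chi_b\oplus\xi_b)=o(n)$. Therefore
\begin{equation}\label{eq:chi}
\TC(\chi_1,\dots,\chi_r)\le t+o(n).
\end{equation}

Order the slices, and let $\mu^\sigma$ be the conditional law of $\lambda_\sigma$ given all earlier labels. Write $H_2$ for the binary entropy function. By the chain rule, and because conditioning reduces entropy,
\[
H(\chi_1,\dots,\chi_r)=H(\lambda)=\sum_\sigma\E H(\mu^\sigma),\qquad
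H(\chi_b)\ge\sum_\sigma\E H_2(\mu^\sigma_b).
\]
Every probability vector $\mu$ on $[r]$ satisfies
\[
\sum_bH_2(\mu_b)-H(\mu)=-\sum_b(1-\mu_b)\log(1-\mu_b)\ge\sum_b\mu_b(1-\mu_b)\ge1-\max_b\mu_b.
\]
So \eqref{eq:chi} implies $\sum_\sigma\E(1-\max_b\mu^\sigma_b)\le t+o(n)$.

Now compare $\mu$ with the law that has relative weight $1$ on its most likely label and $1/M$ on each other label. Nonnegativity of relative entropy gives
\[
H(\mu)\le\frac rM+\big(1-\max_b\mu_b\big)\log M.
\]
Summing over slices yields $H(\lambda)\le dnr/M+t\log M+o(n)$. Combining this with \eqref{eq:lower} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:balance}]
\emph{Step 1: the effect of one variable.}
Fix an index set $G$. For $i\notin G$, Bayes' rule gives
\[
\delta_i(G):=\iota(G\cup\{i\})-\iota(G)=\log\frac{\nu(z_i\mid z_G,x)}{\nu(z_i\mid z_G)},
\qquad\E\,\delta_i(G)=I(x;z_i\mid z_G).
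\]
By \eqref{eq:tc}, $\sum_{i\notin G}H(z_i)\le t+H(z_{\bar G}\mid z_G)$. Therefore
\begin{equation}\label{eq:first}
\sum_{i\notin G}\E\,\delta_i(G)\le t+H(z_{\bar G}\mid z_G)-H(z_{\bar G}\mid z_G,x)\le t+\Lambda.
\end{equation}

To pass to second moments, we use
\begin{equation}\label{eq:elem}
y^2e^y\le(2+y_+)(ye^y-e^y+1),\qquad y\in\R.
\end{equation}
Indeed, the right side minus the left vanishes at zero. Its derivative is $-y^2e^y\le0$ for $y<0$, and $(y-1)e^y+1\ge0$ for $y>0$.

The variable $e^{\delta_i(G)}$ is the density of the law of $(z_G,x,z_i)$ with respect to the law under which $x$ and $z_i$ are conditionally independent given $z_G$. Under the latter law, the nonnegative function $ye^y-e^y+1$ at $y=\delta_i(G)$ has mean $\E\,\delta_i(G)$; its value is taken to be $1$ where the density vanishes. With $L:=\log k+n$, inequality \eqref{eq:elem} thus gives
\[
\E\big[\delta_i(G)^2\,\mathbf 1\{\delta_i(G)\le L\}\big]\le(L+2)\,\E\,\delta_i(G).
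\]
For the tail, $\Pr(\delta_i(G)>y)\le\Pr(\nu(z_i\mid z_G)<e^{-y})\le k_ie^{-y}$. Integration gives
\[
\E\big[\delta_i(G)^2\,\mathbf 1\{\delta_i(G)>L\}\big]\le k_i(L^2+2L+2)e^{-L}.
\]
Summing over $i$ and using \eqref{eq:first}, we obtain, uniformly in $G$,
\begin{equation}\label{eq:second}
\sum_{i\notin G}\E\,\delta_i(G)^2\le(L+2)(\Lambda+t)+(L^2+2L+2)e^{-n}\le(\alpha+o(1))\Lambda^2.
\end{equation}

\emph{Step 2: a random partition.}
Assign each variable to a uniformly random group, independently of the other variables and of $z$. Expectations now include this choice. Set $\bar\iota:=\E[\iota(G_1)\mid z]$. By symmetry and Lemma~\ref{lem:known}(a), $\E\,\bar\iota\le(1/r+o(1))\Lambda$.

The Efron--Stein inequality \cite[Theorem 3.1]{BLM} bounds the variance of a function of independent variables by the sum of its expected one-coordinate conditional variances. Apply it, for fixed $z$, to the indicators of $i\in G_1$. Since $\delta_i(G_1\setminus\{i\})$ does not depend on whether $i\in G_1$,
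\[
\Var(\iota(G_1)\mid z)\le\frac1r\Big(1-\frac1r\Big)\sum_i\E\big[\delta_i(G_1\setminus\{i\})^2\,\big|\,z\big]
=\frac1r\,\E\Big[\sum_{i\notin G_1}\delta_i(G_1)^2\,\Big|\,z\Big].
\]
By \eqref{eq:second} and symmetry, $\E\sum_b(\iota(G_b)-\bar\iota)^2\le(\alpha+o(1))\Lambda^2$.

Let $\bar Q$ be the average of $Q$ over the partition. Lemma~\ref{lem:known}, the identity $\sum_bu_b=1$, and Cauchy--Schwarz give
\begin{align*}
\bar Q&\le\E\sum_bu_bw_b+o(1)\le\frac1\Lambda\,\E\sum_bu_b\,\iota(G_b)+o(1)\\
&=\frac{\E\,\bar\iota}{\Lambda}+\frac1\Lambda\,\E\sum_bu_b\big(\iota(G_b)-\bar\iota\big)+o(1)
\le\frac1r+\sqrt{\alpha\bar Q}+o(1).
\end{align*}
Hence $\sqrt{\bar Q}\le\sqrt\alpha+r^{-1/2}+o(1)$, and some partition has $Q\le\bar Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explore}]
We will choose $c\le1$, so both conclusions hold whenever $t>(d-1)n$. Discarding those $n$, we may assume \eqref{eq:standing}. Apply Proposition~\ref{prop:cost} to the partition from Proposition~\ref{prop:balance}. Since $d\le2(d-1)$, all fixed $r,M\ge2$ satisfy
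\[
\liminf_{n\to\infty}\frac{t}{(d-1)n}\ \ge\ \frac{-2\log(\sqrt\alpha+r^{-1/2})-\gamma-2r/M}{\log M}.
\]

For (a), take $M=r$. The right side equals $1-(\gamma+2)/\log r$, and $r$ can be arbitrarily large.

For (b), the condition $\alpha<e^{-\gamma}$ lets us fix $r$ such that $\zeta:=-2\log(\sqrt\alpha+r^{-1/2})-\gamma>0$. Take $M:=\max\{2,4r/\zeta\}$ and $c:=\min\{1,\zeta/(2\log M)\}$.
\end{proof}

\end{document}
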